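# The Minimax Gain of Sequential Learning with a Linear Belief Model Is Bounded by Its Number of Local Components

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when sequential measurement can find the maximum of an unknown function with far fewer observations than a design fixed in advance. The function is bounded and lies in a known finite-dimensional linear belief model, the noise is normal with constant variance, and the target is a small worst-case expected opportunity cost. We prove that the factor saved by any sequential policy is at most a constant times the number of *local components* of the model. These are functions in the model that behave like normalized radial basis weights: each is nearly one somewhere, and their absolute values sum to at most one everywhere. The constant depends only on the tolerance in "nearly one", and local linear models attain the bound up to a constant. In any family of models closed under taking submodels, the saving is either bounded or reaches the order of the square root of the number of parameters. We also determine the sample complexity, up to constants, for linear functions on every centered zonoid and on $\ell_p$ and Schatten balls with fixed $p>1$.

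**Keywords** Optimal learning · Local parametric model · Experimental design · Adaptivity · Linear bandits

## 1 Introduction

We study the maximization of an unknown function from noisy and expensive measurements. Classical experimental design fixes all measurements in advance, fits a model, and maximizes the fit. Optimal learning chooses each measurement in light of the earlier ones, in the hope of finding a good alternative without learning the whole function. We ask which belief models allow this to succeed.

The knowledge gradient policy was developed for correlated lookup tables in [8] and for linear models in [13]. Cheng, Jamshidi and Powell [5] adapt it to a model that lies between the two. Their DC-RBF model fits a separate linear function on each of several clouds and blends the fits with normalized radial basis weights. They introduce locality to obtain a flexible and compact approximation. We show that locality has a second role: in the minimax sense, a linear belief model must contain local structure if sequential measurement is to save a large factor.

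The same problem is studied as best arm identification in linear bandits, mostly through instance-dependent bounds [17], [7], [9]. For a lookup table with $D$ entries, sequential elimination saves a factor of order $\log D$ [6]. The closest work to ours is by Maiti, Xu and Jamieson [11]. They show that fixed designs need order $w^2/\epsilon^2$ measurements for accuracy $\epsilon$ at constant confidence, where $w$ is a Gaussian width. They then ask how the structure of the alternatives limits sequential policies. They treat balls, cubes, $m$-sets and multi-task bandits individually, and they give the first example with a polynomial saving. That example is a union of balls, on each of which the optimal value is cheaper to estimate than the optimizer; see also [19]. In the language of [5], it is a local linear belief model. To our knowledge, no converse was known, that is, no theorem deducing local structure from the existence of a good policy.

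Our conclusions resemble results that find copies of $\ell_\infty^K$ in normed spaces [12], [2]. The main step is a way to pack many independent runs of a policy into one normal vector. It is a matrix relative of contention resolution [4] and of the spectral truncation in [14].

Our contributions assume a correctly specified linear model, normal noise, and a sufficiently small target for the worst-case expected opportunity cost.

1. We bound the saving of every sequential policy by a constant times the number of local components (Theorem 1). There is no dependence on the number of parameters or alternatives, and the linear dependence is sharp.
2. We characterize the families of models, closed under taking submodels, in which the saving is bounded (Corollary 1).
3. For policies with a bounded number of batches, we show that a saving $g$ forces the model to contain, up to constant distortion, a local linear model with order $\sqrt g$ clouds of dimension of order $\sqrt g$ (Theorem 2).
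4. We determine the sequential sample complexity, up to constants, for all models satisfying a fixed cotype inequality (Corollary 2).

Section 2 sets up the problem, and Section 3 reviews static designs. Section 4 defines local components and analyzes local linear models. Section 5 develops the packing method, which Section 6 uses to prove the main results. Section 7 gives applications, and Section 8 concludes. Two lemmas are proved in Appendix A.

## 2 Model

Let $\mathcal X$ be a compact metric space of alternatives, possibly finite. A *linear belief model* is a vector space $F$ of continuous real functions on $\mathcal X$, of finite dimension $D\ge2$. After choosing a basis, its elements are $\mu(x)=\langle\theta,\phi(x)\rangle$ with $\theta\in\mathbb R^D$. A *submodel* is a subspace of dimension at least two. We write $\|\mu\|=\max_x|\mu(x)|$.

A policy makes decisions $x^0,\dots,x^{N-1}$ and observes
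$$\hat y^{n+1}=\mu(x^n)+\zeta^{n+1},$$
where the errors are independent standard normal variables. It then selects $x^N$. Each decision may depend on earlier observations and on independent randomization. The policy is *$\epsilon$-accurate* if
$$\mathbb E\big[\max_x\mu(x)-\mu(x^N)\big]\le\epsilon\qquad\text{for all }\mu\in F\text{ with }\|\mu\|\le1 .$$
It is *static* if $x^0,\dots,x^{N-1}$ do not depend on the observations. It has *$b$ batches* if its measurements form $b$ consecutive groups, each fixed before any of its own observations is seen.

Let $N^{\rm seq}$ and $N^{\rm stat}$ be the smallest budgets of an $\epsilon$-accurate policy and of an $\epsilon$-accurate static policy. The *gain* is
$$\Gamma(F,\epsilon)=N^{\rm stat}/N^{\rm seq}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $Z$ for a standard normal vector. Table 1 lists the remaining notation.

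**Table 1: Notation**

| Variable | Description |
|---|---|
| $\mathcal M$ | Information matrices of designs |
| $w$ | Width of the model (Section 3) |
| $L_\eta(F)$ | Number of local components (Section 4) |
| $K,\ d$ | Number and dimension of clouds |
| $\theta^n,\ \Sigma^n$ | Posterior mean and covariance |
| $Q$ | Total reduction in covariance |
| $h(v)$ | Maximum of the function with coefficients $v$ |
| $W,\ \sigma$ | Prior expected maximum and largest prior standard deviation |

### 2.1 Bayesian Inference

Our lower bounds use centered normal priors. We write such a prior as $\mu(x)=\langle G,a(x)\rangle$, where $G\sim\mathcal N(0,I)$ and $a$ is an invertible linear transformation of $\phi$. Define
$$h(v)=\max_x\langle v,a(x)\rangle,\qquad W=\mathbb E\,h(G),\qquad \sigma=\max_x|a(x)|.$$
The function $h$ is subadditive, positively homogeneous and $\sigma$-Lipschitz. Gaussian concentration [3, Theorem 5.5] states that
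$$\mathbb E\,e^{t(h(Z)-W)}\le e^{t^2\sigma^2/2}\qquad(t\in\mathbb R),\tag{1}$$
and in particular $\operatorname{Var}h(Z)\le\sigma^2$.

Let $V^n=\sum_{t<n}a(x^t)a(x^t)^T$. Under any policy, the posterior of $G$ is $\mathcal N(\theta^n,\Sigma^n)$ with $\Sigma^n=(I+V^n)^{-1}$. The updating equations [8] are
$$\theta^{n+1}=\theta^n+\tilde\sigma^nZ^{n+1},\qquad \Sigma^{n+1}=\Sigma^n-\tilde\sigma^n(\tilde\sigma^n)^T,\qquad \tilde\sigma^n=\frac{\Sigma^na(x^n)}{\sqrt{1+a(x^n)^T\Sigma^na(x^n)}},$$
where $Z^{n+1}$ is standard normal and independent of the past.

More generally, we call $m=\sum_{t=1}^nB_tZ_t$ a *conditionally normal sum* if, in some filtration, the matrix $B_t$ is known at time $t-1$ and $Z_t$ is a standard normal vector, revealed at time $t$ and independent of the past. Its *variance matrix* is the random matrix $\sum_tB_tB_t^T$. Thus $\theta^N$ is a conditionally normal sum with variance matrix $Q=I-(I+V^N)^{-1}$, and
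$$Q\preceq I,\qquad Q\preceq V^N.\tag{2}$$

## 3 Static Designs

Let $\mathcal M$ be the convex hull of the matrices $\phi(x)\phi(x)^T$, which is compact. Following [9] and [11], define
$$w(M)=\mathbb E\max_x\langle M^{-1/2}Z,\phi(x)\rangle,\qquad w=\inf\{w(M):M\in\mathcal M\text{ positive definite}\}.$$
We use three standard facts.

* There is a finitely supported distribution $\xi_0$ whose matrix $M_0=\mathbb E_{\xi_0}\phi\phi^T$ satisfies $\phi(x)^TM_0^{-1}\phi(x)\le D$ for all $x$, with equality on the support of $\xi_0$ [10].
* For $M\in\mathcal M$ and $n\ge180D$, there are $n$ alternatives, with repetitions allowed, such that $\sum_t\phi(x^t)\phi(x^t)^T\succeq nM/2$ [1].
* For convex $H$, the quantity $\mathbb E\,H(S^{1/2}Z)$ is nondecreasing in $S\succeq0$, by Jensen's inequality.

The following bounds are versions in expectation of results in [11].

**Proposition 1** *For $\epsilon\le c$,*
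$$cD/\epsilon^2\le N^{\rm seq}\le N^{\rm stat}\le Cw^2/\epsilon^2.$$
*In particular, $w^2\ge cD$.*

*Proof* Choose coordinates with $M_0=I$. Draw $z\sim\xi_0$ and let $\mu_z(x)=10\epsilon\langle\phi(z),\phi(x)\rangle/D$. Then $\|\mu_z\|=\mu_z(z)=10\epsilon\le1$. Since $|\mathbb E\phi(z)|\le1$, every fixed $x$ has $\mathbb E\mu_z(x)\le10\epsilon/\sqrt D<8\epsilon$.

If the policy is given pure noise, its expected opportunity cost for $\mu_z$ is therefore at least $2\epsilon$. The relative entropy of this joint law of $z$ and the history, with respect to the true joint law, is
$$\tfrac12\sum_n\mathbb E\,\mu_z(x^n)^2\le50\epsilon^2N/D,$$
where the expectation is under pure noise. The cost lies in $[0,20\epsilon]$. Pinsker's inequality shows that an $\epsilon$-accurate policy satisfies $\epsilon\ge2\epsilon-100\epsilon^2\sqrt{N/D}$, which gives the lower bound.

For the upper bound, round a positive definite $M\in\mathcal M$ to $n\ge180D$ measurements and maximize the least squares fit. The coefficient error $e$ is centered normal with covariance at most $2M^{-1}/n$. The cost is at most $\max_x\langle e,\phi(x)\rangle+\max_x\langle-e,\phi(x)\rangle$, whose mean is at most $2\sqrt{2/n}\,w(M)$. Hence $N^{\rm stat}\le8w^2/\epsilon^2+180D$. Comparing the two bounds as $\epsilon\to0$ gives $w^2\ge cD$, so the last term can be absorbed. ∎

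## 4 Local Belief Models

With its centers and widths fixed, the DC-RBF model of [5] consists of functions $\sum_i\omega_i(x)\ell_i(x)$. Here the $\ell_i$ are affine, and the weights $\omega_i\ge0$ sum to one. If the clouds are well separated, each weight is close to one at its own center. We now look for such weights in an arbitrary model.

**Definition 1** Let $0<\eta\le1/2$. Functions $f_1,\dots,f_K\in F$ are *$\eta$-local components* if
$$\sum_{i=1}^K|f_i(x)|\le1\quad\text{for all }x,\qquad \max_xf_i(x)\ge1-\eta\quad\text{for all }i.$$
We denote the largest such $K$ by $L_\eta(F)$.

At the peak of one component, all the others together contribute at most $\eta$. The number $L_\eta(F)$ is at least one and does not depend on the basis used to present the model.

### 4.1 Local Linear Models

For $\theta=(\theta_1,\dots,\theta_K)\in(\mathbb R^d)^K$, let $|\theta|_*=\max_i|\theta_i|$. The *local linear model* $F_{K,d}$ has alternatives $(i,u)$ with $1\le i\le K$ and $u$ in the unit ball of $\mathbb R^d$. Its functions are $\mu(i,u)=\langle\theta_i,u\rangle$, and such a function has maximum $|\theta|_*$.

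This model satisfies
$$K\le L_\eta(F_{K,d})\le4K.\tag{3}$$
For the lower bound, take one function per cloud. For the upper bound, let $v_j$ be the slopes of a family of components on one cloud. Every signed sum of the $v_j$ has length at most one, so averaging over signs gives $\sum_j|v_j|^2\le1$. At most four components can therefore reach $1/2$ on that cloud.

**Definition 2** Let $0<\alpha\le1$. An *$\alpha$-copy* of $F_{K,d}$ in $F$ is a map $\psi=(\psi_1,\dots,\psi_K):\mathcal X\to(\mathbb R^d)^K$, with all coordinates in $F$, such that
$$\alpha|\theta|_*\le\max_x\langle\theta,\psi(x)\rangle\le|\theta|_*\qquad\text{for all }\theta.\tag{4}$$

The upper bound in (4) says that $\sum_i|\psi_i(x)|\le1$, so the numbers $|\psi_i(x)|$ play the role of the weights $\omega_i(x)$. The lower bound implies that the coordinates of $\psi$ span a space of dimension $Kd$.

### 4.2 The Gain on Local Linear Models

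The policy below follows the idea of [11], combined with median elimination [6]. We need a version in expectation that also holds for nearly exact copies.

**Proposition 2** *Let $K\ge1$, $d\ge2$ and $\epsilon\le c$. There is $\alpha=\alpha(K,d,\epsilon)<1$ such that the model spanned by any $\alpha$-copy of $F_{K,d}$ has gain at least $c\min(K,d)$. This includes $F_{K,d}$ itself.*

*Proof* Since the gain is at least one, we may assume $d\ge16$. We take $\alpha\ge3/4$ and show that
$$N^{\rm stat}\ge cKd^2/\epsilon^2,\qquad N^{\rm seq}\le C(Kd+d^2)/\epsilon^2.$$

*Static policies.* Choose a cloud $J$ and a unit vector $u$ uniformly. Set $\theta_J=16\epsilon u$ and all other blocks to zero. The maximum is at least $12\epsilon$. By Markov's inequality, an $\epsilon$-accurate policy achieves $\langle u,\psi_J(x^N)\rangle\ge1/2$ with probability at least $3/4$. Under pure noise, the spherical cap bound makes this probability at most $e^{-d/8}$.

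A static design is independent of $(J,u)$. The relative entropy of the true joint law with respect to the pure noise law is thus at most $128\epsilon^2N/(Kd)$. By data processing it is at least $\frac34\cdot\frac d8-\log2\ge d/20$. This proves the first bound.

*Sequential policy for $F_{K,d}$.* In round $j=0,1,\dots$, use Lemma 2 to estimate $|\theta_i|$ on every surviving cloud, with mean absolute error at most $e_j=(4/5)^j\epsilon/30$. Keep the half with the largest estimates, rounding up, and stop when one cloud remains.

If the best surviving cloud is dropped, the best surviving value falls by at most that cloud's absolute error plus the smallest absolute error among the retained clouds. The latter is at most twice the average absolute error in the round. The expected fall is therefore at most $3e_j$, and these terms sum to at most $\epsilon/2$. The rounds use at most $\sum_jCK2^{-j}d/e_j^2\le CKd/\epsilon^2$ measurements.

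On the last cloud, measure each coordinate vector $\lceil16d/\epsilon^2\rceil$ times and select the direction of the estimate $\hat\theta_i$. This adds an expected cost of at most $2\mathbb E|\hat\theta_i-\theta_i|\le\epsilon/2$. The guarantee holds for all $\theta$, and the policy uses only unit vectors.

*Transfer to a copy.* For each cloud $i$ and unit vector $u$, use (4) to choose, measurably, an alternative $x(i,u)$ with $\langle u,\psi_i(x(i,u))\rangle\ge\alpha$. At that alternative, $|\psi_i-u|^2\le2(1-\alpha)$ and $\sum_{j\ne i}|\psi_j|\le1-\alpha$.

Run the preceding policy with accuracy $\epsilon/2$, replacing $(i,u)$ by $x(i,u)$. Since $\|\mu\|\le1$ implies $|\theta|_*\le2$, each mean changes by at most $C\sqrt{1-\alpha}$. The law of the history changes by at most $C\sqrt{N(1-\alpha)}$ in total variation. Costs are bounded, so the new policy is $\epsilon$-accurate when $\alpha$ is close enough to one. ∎

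## 5 A Packing Approach

Suppose that a policy is much cheaper than every static design. We first find a prior under which it nearly attains the maximum while, on average, learning very little in every direction. We then combine many independent runs of the policy.

The choice of prior is circular, because the directions that a policy explores depend on the prior. A fixed point argument resolves this.

**Proposition 3** *Let $0<\rho\le1/4$ and $\epsilon\le c\rho^2$. For every $\epsilon$-accurate policy with budget $N$, there is a centered normal prior such that, in the notation of Section 2.1,*
$$W=\frac{2\epsilon}{\rho},\qquad \sigma^2\le\frac{2DW^2}{w^2},\qquad \mathbb E\,Q\preceq\frac{2NW^2}{w^2}I,\qquad \mathbb E\,h(\theta^N)\ge(1-\rho)W.$$

*Proof* Set $W=2\epsilon/\rho$. For $M\in\mathcal M$, define
$$\bar M=\tfrac12(M+M_0),\qquad \kappa=\frac W{w(\bar M)}\le\frac Ww,\qquad a(x)=\kappa\bar M^{-1/2}\phi(x).$$
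The prior $\mu=\langle G,a(\cdot)\rangle$ has expected maximum $W$. Since $\bar M\succeq M_0/2$, it has $\sigma^2\le2\kappa^2D$.

Run the policy under this prior and put
$$\Psi(M)=\frac1N\,\mathbb E\sum_{n<N}\phi(x^n)\phi(x^n)^T\in\mathcal M.$$
The prior covariance $\kappa^2\bar M^{-1}$ of the coefficients is positive definite and continuous in $M$. Hence the prior is continuous in total variation, and $\Psi$ is continuous. By Brouwer's theorem, some $M$ satisfies $\Psi(M)=M$. For this $M$, (2) gives
$$\mathbb E\,Q\preceq\mathbb E\,V^N=N\kappa^2\bar M^{-1/2}M\bar M^{-1/2}\preceq2N\kappa^2I.$$

It remains to account for the event $\|\mu\|>1$, on which the policy has no guarantee. The Bayes opportunity cost is at most
$$\epsilon+2\mathbb E\big[\|\mu\|\mathbf 1_{\{\|\mu\|>1\}}\big]\le\epsilon+2\mathbb E\|\mu\|^2\le\epsilon+4(W^2+\sigma^2)\le\epsilon+CW^2.$$
Here we used $\|\mu\|^2\le h(G)^2+h(-G)^2$ and $w^2\ge cD$. The right side is at most $\rho W$ when $\epsilon\le c\rho^2$. Therefore
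$$(1-\rho)W\le\mathbb E\,\mu(x^N)=\mathbb E\langle\theta^N,a(x^N)\rangle\le\mathbb E\,h(\theta^N).\qquad∎$$

Independent runs may explore overlapping directions, so their variance matrices cannot simply be added. We remove from each run the directions already used, and correct for this removal by a deterministic matrix.

**Proposition 4** *Let $m$ be a conditionally normal sum whose variance matrix satisfies $Q\preceq I$ and $\mathbb E\,Q\preceq\delta I$. Let $0<\rho\le1/4$, and let $r\le\rho^2/(2\delta)$ be a positive integer. Then there are random vectors $m_1,\dots,m_r$ such that:*

*(i) $\mathbb E\,H(m_i)\ge\mathbb E\,H(m)$ for every $i$ and every convex Lipschitz function $H$;*

*(ii) for every $s\in\{-1,1\}^r$, the vector $\sum_is_im_i$ is a conditionally normal sum with variance matrix at most $(1+2\rho)^2I$.*

*Proof* Let $(m^{(i)},Q^{(i)})$, $1\le i\le r$, be independent copies of the process, and set $S_0=0$. Given $S_{i-1}$, let $P_i$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue at most $\rho$. Define
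$$R_i=(\mathbb E\,P_i)^{-1},\qquad m_i=P_iR_i\,m^{(i)},\qquad A_i=P_iR_iQ^{(i)}R_iP_i,\qquad S_i=S_{i-1}+A_i.\tag{5}$$
The projection $P_i$ depends only on $Q^{(1)},\dots,Q^{(i-1)}$.

Put $\beta=(1-\rho)^{-2}<2$. We show by induction that $R_i$ exists and that
$$\mathbb E\,S_i\preceq i\beta\delta I,\qquad S_i\preceq(\rho+\beta)I.\tag{6}$$
Assume (6) for $i-1$. Then $\mathbb E\,S_{i-1}\preceq\rho^2I$. Since $I-P_i\preceq S_{i-1}/\rho$, we get $\mathbb E\,P_i\succeq(1-\rho)I$. Thus $R_i$ exists and $R_i^2\preceq\beta I$.

By the independence of $P_i$ and $Q^{(i)}$,
$$\mathbb E\,A_i\preceq\delta\,\mathbb E[P_iR_i^2P_i]\preceq\beta\delta I,$$
which proves the first part of (6). Also $A_i\preceq\beta P_i$, so $S_i\preceq S_{i-1}+\beta P_i$. The matrices $S_{i-1}$ and $P_i$ commute. The right side is at most $\rho+\beta$ on the range of $P_i$, and equals $S_{i-1}$ on its orthogonal complement. This proves the second part.

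Independence also gives
$$\mathbb E[m_i\mid m^{(i)}]=(\mathbb E\,P_i)R_i\,m^{(i)}=m^{(i)},$$
and (i) follows from Jensen's inequality.

For (ii), run the copies one after another. The matrix $s_iP_iR_i$ is known before copy $i$ starts. Hence $\sum_is_im_i$ is a conditionally normal sum with variance matrix $S_r$. Finally, $\rho+\beta\le(1+2\rho)^2$ for $\rho\le1/4$. ∎

## 6 Structural Results

We can now turn any efficient policy into a family of local components.

**Theorem 1** *Let $F$ be any linear belief model, let $0<\eta\le1/2$, and let $\epsilon\le c\eta^2$. Then*
$$N^{\rm seq}\ge\frac{c\,\eta^4}{L_\eta(F)}\cdot\frac{w^2}{\epsilon^2},\qquad\text{and consequently}\qquad \Gamma(F,\epsilon)\le C\eta^{-4}L_\eta(F).$$
*For fixed $\eta$ this is sharp up to a constant, since $\Gamma(F_{K,d},\epsilon)\ge cL_\eta(F_{K,d})$ whenever $d\ge\max(K,2)$.*

*Proof* Take an $\epsilon$-accurate policy with budget $N$, and apply Proposition 3 with $\rho=\eta/10$. Let
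$$\delta=\frac{2NW^2}{w^2}=\frac{8N\epsilon^2}{\rho^2w^2},\qquad r=\Big\lfloor\frac{c_1\rho^4w^2}{N\epsilon^2}\Big\rfloor.$$
Proposition 1 gives $D\le CN\epsilon^2$. For a small enough absolute constant $c_1$, we therefore have
$$r\le\frac{\rho^2}{2\delta},\qquad 2r\sigma^2\le\rho^2W^2.\tag{7}$$

Suppose $r\ge1$. Apply Proposition 4 to $m=\theta^N$, and define random functions $f_i=\langle m_i,a(\cdot)\rangle\in F$. By part (i),
$$\mathbb E\max_xf_i(x)=\mathbb E\,h(m_i)\ge(1-\rho)W.\tag{8}$$
Next consider
$$\Lambda=\max_x\sum_i|f_i(x)|=\max_{s\in\{-1,1\}^r}h\Big(\sum_is_im_i\Big).$$
Put $\lambda=1+2\rho$. For $t>0$ the function $e^{th}$ is convex. Part (ii), Lemma 1 and (1) give
$$e^{t\mathbb E\Lambda}\le\sum_s\mathbb E\,e^{th(\sum_is_im_i)}\le2^r\exp\big(t\lambda W+t^2\lambda^2\sigma^2/2\big).$$
Optimizing over $t$ and using (7), we obtain
$$\mathbb E\,\Lambda\le\lambda\big(W+\sigma\sqrt{2r\log2}\big)\le(1+2\rho)(1+\rho)W.\tag{9}$$

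Since $(1-5\rho)(1+2\rho)(1+\rho)<1-\rho$, inequalities (8) and (9) show that some outcome satisfies
$$\frac1r\sum_ih(m_i)>(1-5\rho)\Lambda=(1-\eta/2)\Lambda.$$
Fix such an outcome. The strict inequality forces $\Lambda>0$. The numbers $1-h(m_i)/\Lambda$ are nonnegative and have average less than $\eta/2$, so at least half of them are at most $\eta$. The corresponding functions $f_i/\Lambda$ are $\eta$-local components.

Thus $L_\eta(F)\ge\max(1,r/2)\ge(r+1)/3$, which also holds when $r=0$. This proves the lower bound on $N$. The bound on $\Gamma$ follows from Proposition 1, and sharpness follows from Proposition 2 and (3). ∎

Many local components do not guarantee a large gain for the model itself. A lookup table has $L_\eta\ge D$, but its gain is at most $C\log D$ by Proposition 1. The condition becomes necessary and sufficient once we consider families closed under taking submodels.

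**Corollary 1** *Let $\mathcal C$ be a family of linear belief models that is closed under taking submodels.*

*(a) If $\sup_{F\in\mathcal C}L_\eta(F)<\infty$ for some $\eta\in(0,1/2]$, then $\Gamma(F,\epsilon)$ is bounded uniformly over $F\in\mathcal C$ and $\epsilon\le c\eta^2$.*

*(b) Otherwise, for every $\epsilon\le c$ and integer $K\ge2$, the family contains a model with $D=K^2$ parameters and gain at least $c\sqrt D$.*

*The order in (b) is the largest possible: every model has $\Gamma(F,\epsilon)\le C\sqrt D$ for $\epsilon\le c$.*

*Proof* Part (a) is Theorem 1.

For (b), take $d=K$ and $\alpha$ from Proposition 2, and let $\eta=(1-\alpha)/3$. Choose a finite set $\mathcal U$ of unit vectors with $\max_{u\in\mathcal U}\langle v,u\rangle\ge(1-\eta)|v|$ for all $v\in\mathbb R^d$. Some model in $\mathcal C$ has $\eta$-local components $f_{i,u}$ indexed by $1\le i\le K$ and $u\in\mathcal U$. Set
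$$\psi_i(x)=\sum_{u\in\mathcal U}f_{i,u}(x)\,u.$$
Then $\langle\theta,\psi(x)\rangle\le|\theta|_*$ everywhere. Choose $(i,u)$ with $\langle\theta_i,u\rangle\ge(1-\eta)|\theta|_*$. At the peak of $f_{i,u}$,
$$\langle\theta,\psi(x)\rangle\ge\big((1-\eta)^2-\eta\big)|\theta|_*\ge\alpha|\theta|_*.$$
So $\psi$ is an $\alpha$-copy of $F_{K,K}$. Its span belongs to $\mathcal C$, and Proposition 2 applies.

For the last statement, use Proposition 3 with $\rho=1/4$ and $N=N^{\rm seq}$:
$$\tfrac34W\le\mathbb E\,h(\theta^N)\le\sigma\sqrt{\operatorname{tr}\mathbb E\,Q}\le2D\sqrt N\,W^2/w^2.$$
Hence $w^2\le CD\epsilon\sqrt N$. Proposition 1 then gives $\Gamma\le CD/(\epsilon\sqrt N)\le C\sqrt D$. ∎

Theorem 1 produces one function per cloud. If the policy uses few batches, we can produce a whole linear model on each cloud.

**Theorem 2** *Let $\epsilon\le c$. Suppose that an $\epsilon$-accurate policy for $F$ has $b$ batches and budget $N$, and put $g=N^{\rm stat}/N$. Then $F$ contains a $\frac1{64b}$-copy of $F_{K,d}$ for all positive integers $K,d$ with $Kd\le cg/b^3$.*

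*Proof* Apply Proposition 3 with $\rho=1/4$. By Proposition 1,
$$\mathbb E\,Q\preceq(C/g)I,\qquad \sigma^2\le CW^2/g.$$
Write $\gamma(S)=\mathbb E_Z\,h(S^{1/2}Z)$. Given the earlier batches, the change in the posterior mean during batch $j$ is $\mathcal N(0,Q_j)$, where $\sum_jQ_j=Q$. Since $h$ is subadditive, some $j$ has $\mathbb E\,\gamma(Q_j)\ge3W/(4b)$.

Apply construction (5) to the one-step sum $Q_j^{1/2}Z$, with $Z$ independent of $Q_j$ and $r=3bK$. Our assumption on $K$ allows this value of $r$. Given all the copies of $Q_j$, the vector $m_i$ is $\mathcal N(0,A_i)$. Hence
$$\sum_iA_i\preceq\tfrac94I,\qquad \mathbb E\,\gamma(A_i)\ge\frac{3W}{4b},\qquad \gamma(A_i)\le\frac{3W}2.$$
Each event $\{\gamma(A_i)\ge W/(4b)\}$ therefore has probability at least $1/(3b)$. Fix an outcome in which at least $K$ of these events occur, and call the corresponding matrices $A_1,\dots,A_K$.

We finish as in the Gaussian proof of Dvoretzky's theorem [15]. Let $G_1,\dots,G_K$ be independent $D\times d$ standard normal matrices, and define
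$$p(\theta)=h\Big(\sum_iA_i^{1/2}G_i\theta_i\Big).$$
If $|\theta|_*=1$, the argument of $h$ has covariance $\sum_i|\theta_i|^2A_i$. This lies between one of the $A_i$ and $\frac94I$, so $W/(4b)\le\mathbb E\,p(\theta)\le3W/2$. By Gaussian concentration, $p(\theta)$ differs from its mean by more than $W/(8b)$ with probability at most $2e^{-cg/b^2}$.

The unit sphere of $|\cdot|_*$ has a $\frac1{64b}$-net with at most $(192b)^{Kd}$ points. When $Kd\le cg/b^3$, a union bound gives matrices $G_i$ for which $W/(8b)\le p\le2W$ on the net.

The function $p$ is subadditive and positively homogeneous. Its maximum $\bar p$ on the sphere satisfies $\bar p\le2W+\bar p/(64b)$, so $\bar p\le4W$. Its minimum on the sphere is at least $W/(8b)-\bar p/(64b)\ge W/(16b)$. The required copy is $\psi_i(x)=G_i^TA_i^{1/2}a(x)/(4W)$. ∎

## 7 Applications

### 7.1 Models with Finite Cotype

A model has *cotype $q$ with constant $T$* if
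$$\Big(\sum_i\|f_i\|^q\Big)^{1/q}\le T\,\mathbb E\Big\|\sum_is_if_i\Big\|$$
for every finite family in $F$, where the $s_i$ are independent uniform signs.

**Corollary 2** *If $F$ has cotype $q<\infty$ with constant $T$, then for $\epsilon\le c$,*
$$c\,(2T)^{-q}\,\frac{w^2}{\epsilon^2}\le N^{\rm seq}\le N^{\rm stat}\le C\,\frac{w^2}{\epsilon^2}.$$

*Proof* For $K$ components with $\eta=1/2$, the cotype inequality gives $K^{1/q}/2\le T$. So $L_{1/2}(F)\le(2T)^q$, and Theorem 1 and Proposition 1 apply. ∎

The static design in Proposition 1 estimates all differences $\mu(x)-\mu(x')$ simultaneously. For these models, finding a good alternative thus costs as much, up to a constant, as learning the whole function up to an additive shift.

### 7.2 Linear Functions on Convex Sets

Let $\mathcal X\subset\mathbb R^D$ and $\phi(x)=x$. A centered zonoid is a limit of sums of line segments centered at the origin. For such $\mathcal X$, the model is isometric to a subspace of $L_1$, and so has cotype 2 with $T=\sqrt2$ by Khintchine's inequality. One absolute constant therefore bounds the gain on all centered zonoids. This includes the ball and the cube, which were treated in [11]; see also [16].

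For the unit balls of $\ell_p$ and of the Schatten $p$-norm, $1<p\le\infty$, the model carries the dual norm, with exponent $p'$. It has cotype $\max(2,p')$ with a constant depending only on $p$ [18].

To compute $w$, note that both balls are invariant under a compact orthogonal group acting irreducibly. Let $R=\max_{x\in\mathcal X}|x|$. Conjugating $M$ by the group leaves $w(M)$ unchanged, and the conjugates of $M^{-1/2}$ average to $(\operatorname{tr}M^{-1/2}/D)I$. Moreover,
$$\operatorname{tr}M^{-1/2}/D\ge(D/\operatorname{tr}M)^{1/2}\ge\sqrt D/R.$$
Jensen's inequality gives $w\ge(\sqrt D/R)\,\mathbb E\max_x\langle Z,x\rangle$, with equality for the uniform design on the orbit of a longest vector.

The expected maximum has order $D^{1-1/p}$ for the $\ell_p$ ball, and order $n^{3/2-1/p}$ for the Schatten ball of $n\times n$ matrices. The radii are $\max(1,D^{1/2-1/p})$ and $\max(1,n^{1/2-1/p})$. Table 2 follows.

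**Table 2: Order of both $\epsilon^2N^{\rm seq}$ and $\epsilon^2N^{\rm stat}$ for $\epsilon\le c$, with constants depending only on $p$**

| Alternatives | $1<p\le2$ | $2\le p\le\infty$ |
|---|---|---|
| $\ell_p$ ball in $\mathbb R^D$ | $D^{3-2/p}$ | $D^2$ |
| Schatten $p$-ball of $n\times n$ matrices | $n^{5-2/p}$ | $n^4$ |

### 7.3 Online Learning

Suppose that a policy has expected cumulative regret at most $\mathcal R$ over $N$ measurements, for all $\mu\in F$ with $\|\mu\|\le1$. Selecting one of its measured alternatives uniformly at random is $(\mathcal R/N)$-accurate. Theorem 1 therefore gives, for every linear belief model,
$$\mathcal R\ge c\min\Big\{N,\ w\sqrt{N/L_{1/2}(F)}\Big\}.$$

## 8 Conclusion

We have shown that, for linear belief models with normal noise and a small target opportunity cost, a minimax saving of a factor $g$ requires on the order of $g$ local components. The proof builds these components from the posterior means of the policy itself. Local linear models, of the kind proposed in [5], attain the bound.

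The results concern worst-case cost under a correctly specified model. They do not limit the gain on a particular function or under a particular prior, and they do not cover models whose clouds move with the data. We proved Theorem 2 only with a loss that grows with the number of batches. Whether an unrestricted policy with gain $g$ forces a local linear model of constant distortion, with both the number and the dimension of its clouds polynomial in $g$, remains open.

## References

1. Allen-Zhu, Z., Li, Y., Singh, A., Wang, Y.: Near-optimal discrete optimization for experimental design: a regret minimization approach. Mathematical Programming **186**, 439–478 (2021)
2. Alon, N., Milman, V.D.: Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces. Israel Journal of Mathematics **45**, 265–280 (1983)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
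4. Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM Journal on Computing **43**(6), 1831–1879 (2014)
5. Cheng, B., Jamshidi, A., Powell, W.B.: Optimal learning with a local parametric belief model. Journal of Global Optimization **63**, 401–425 (2015)
6. Even-Dar, E., Mannor, S., Mansour, Y.: PAC bounds for multi-armed bandit and Markov decision processes. In: Conference on Computational Learning Theory (2002)
7. Fiez, T., Jain, L., Jamieson, K., Ratliff, L.: Sequential experimental design for transductive linear bandits. In: Advances in Neural Information Processing Systems (2019)
8. Frazier, P.I., Powell, W.B., Dayanik, S.: The knowledge-gradient policy for correlated normal beliefs. INFORMS Journal on Computing **21**(4), 599–613 (2009)
9. Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K.: An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. In: Advances in Neural Information Processing Systems (2020)
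10. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canadian Journal of Mathematics **12**, 363–366 (1960)
11. Maiti, A., Xu, Y., Jamieson, K.: On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663 (2026)
12. Maurey, B., Pisier, G.: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Mathematica **58**, 45–90 (1976)
13. Negoescu, D.M., Frazier, P.I., Powell, W.B.: The knowledge-gradient algorithm for sequencing experiments in drug discovery. INFORMS Journal on Computing **23**(3), 346–363 (2011)
14. Pisier, G.: Grothendieck's theorem for noncommutative C\*-algebras, with an appendix on Grothendieck's constants. Journal of Functional Analysis **29**, 397–415 (1978)
15. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
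16. Shamir, O.: On the complexity of bandit linear optimization. In: Conference on Learning Theory (2015)
17. Soare, M., Lazaric, A., Munos, R.: Best-arm identification in linear bandits. In: Advances in Neural Information Processing Systems (2014)
18. Tomczak-Jaegermann, N.: The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. Studia Mathematica **50**, 163–182 (1974)
19. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476 (2026)

## A Proofs

The first lemma is a standard comparison, proved by completing the martingale to a normal vector.

**Lemma 1** *Let $m$ be a conditionally normal sum with variance matrix $Q\preceq\lambda^2I$, where $\lambda$ is deterministic. Then $\mathbb E\,H(m)\le\mathbb E\,H(\lambda Z)$ for every nonnegative convex function $H$.*

*Proof* Let $m_t$ and $Q_t$ be the partial sums. For every vector $v$, the process $\exp(\mathrm i\langle v,m_t\rangle+v^TQ_tv/2)$ is a bounded martingale with mean one. Let $Z'$ be a standard normal vector independent of the process, and put $Y=m+(\lambda^2I-Q)^{1/2}Z'$. Then
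$$\mathbb E\,e^{\mathrm i\langle v,Y\rangle}=e^{-\lambda^2|v|^2/2}\,\mathbb E\,e^{\mathrm i\langle v,m\rangle+v^TQv/2}=e^{-\lambda^2|v|^2/2}.$$
So $Y\sim\mathcal N(0,\lambda^2I)$. Since $\mathbb E[Y\mid m,Q]=m$, Jensen's inequality finishes the proof. ∎

The second lemma is a version in expectation of the norm estimator in [11].

**Lemma 2** *Let $d\ge16$ and $0<e\le1$. Suppose that measuring a unit vector $u\in\mathbb R^d$ returns $\langle\theta,u\rangle$ plus standard normal noise. With at most $Cd/e^2$ measurements, one can form an estimate $\hat r$ such that $\mathbb E\big|\hat r-|\theta|\big|\le e$ for every $\theta$.*

*Proof* Write $r=|\theta|$. It suffices to obtain error $Ce$ and then rescale $e$.

First choose three uniformly random orthonormal directions, and measure each $\lceil d/e^2\rceil$ times. Let $y\in\mathbb R^3$ be $\sqrt d$ times the vector of sample means, and put $T=|y|^2+e^2$. Then $\mathbb E\,T\le3r^2+4e^2$.

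Three coordinates of a uniform unit vector in $\mathbb R^d$ have joint density at most $d^{3/2}$. Adding independent noise does not increase the supremum of a density, so for $r>0$ the density of $y$ is at most $r^{-3}$. Splitting the expectation at $|y|=r$ gives
$$\mathbb E\,T^{-1}\le\mathbb E|y|^{-2}\le(1+4\pi)r^{-2}.$$

Next let $n=\min(d,\lceil T/e^2\rceil)$. Choose $n$ new uniformly random orthonormal directions, and measure each $\lceil d/(ne^2)\rceil$ times. This uses at most $2d/e^2$ measurements. The sample means $\bar y_j$ have a known noise variance $v\le ne^2/d$. Define
$$U=\frac dn\sum_{j=1}^n(\bar y_j^2-v),\qquad \hat r=\sqrt{\max(U,0)}.$$
Given $T$, the variable $U$ has mean $r^2$.

The squared length of the projection of $\theta$ onto the new directions is $r^2$ times a $\mathrm{Beta}(n/2,(d-n)/2)$ variable, and equals $r^2$ if $n=d$. The choice of directions therefore contributes at most $(2r^4/n)\mathbf 1_{\{n<d\}}\le2r^4e^2/T$ to the conditional variance of $U$. The noise contributes
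$$\frac{d^2}{n^2}\Big(\frac{4vr^2n}d+2nv^2\Big)\le4r^2e^2+2ne^4\le4r^2e^2+4e^2T.$$
Averaging over $T$ gives $\mathbb E(U-r^2)^2\le Ce^2(r^2+e^2)$.

If $r\ge e$, use $|\hat r-r|\le|U-r^2|/r$. If $r<e$, use $|\hat r-r|\le|U-r^2|^{1/2}$. In both cases $\mathbb E|\hat r-r|\le Ce$. ∎
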